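\documentclass[a4paper,10pt]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{defn}{Definition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\wpi}{\widehat{\pi}}
\newcommand{\bpi}{\overline{\pi}}
\newcommand{\wG}{\widehat{G}}
\newcommand{\wnu}{\widehat{\nu}}
\newcommand{\wq}{\widehat{q}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\BH}{\mathrm{BH}}
\begin{document}
\begin{center}
{\Large {\sc Adaptive FDR control under arbitrary\\ Gaussian correlation:\\
a sharp tail exponent for the effects}}
\bigskip

Claude. Autonomous unpublished manuscript
\end{center}
\bigskip

\begin{abstract}
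Estimators of the proportion $\pi_0$ of true null hypotheses, and the plug-in
procedures built on them, can be badly misled by correlation. We ask whether
the test statistics themselves can rule this out. We observe one Gaussian
vector with unit variances, arbitrary means and an unknown correlation matrix,
and we test whether each mean is zero. We prove that if the histogram has a
non-negligible probability of closely fitting a light-tailed normal location
mixture, then the null statistics are weakly correlated on average.\\
This yields a plug-in procedure that controls the false discovery rate (FDR)
for every number of tests, every mean vector and every correlation matrix.
Suppose moreover that the noise is independent or weakly dependent, and that
the means are i.i.d.\ with $\E\exp(|\theta|^\beta)<\infty$ for some $\beta>2$.
Then the procedure is asymptotically equivalent to the oracle
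Benjamini--Hochberg procedure that knows the identifiable proportion of nulls,
provided this proportion exceeds the level.\\
The exponent is sharp for one-sided tests. At every level, any procedure with
this oracle property for $\beta=2$ has a worst-case FDR tending to one, even
over nonnegative one-factor correlations. Our rates are very slow: the results
determine what is possible and do not provide a method for moderate samples.
\end{abstract}

\section*{Introduction}
When $m$ hypotheses are tested at once, the usual error criterion is
$$FDR=\E[FDP],\qquad FDP=\frac{FP}{1\vee R},$$
where $R$ counts the rejections and $FP$ the false ones. Under independence,
the procedure of Benjamini and Hochberg \cite{BH} at level $q$, written
$\BH(q)$, has FDR $\pi_0q$. An oracle who knows the proportion $\pi_0$ of true
nulls would therefore use $\BH(\alpha/\pi_0)$ to reach the level $\alpha$. A
plug-in multiple testing procedure (MTP) imitates this oracle by reading
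$\pi_0$ from the histogram of the p-values (\cite{SS,STS,GW}). Celisse and
Robin \cite{CR} read it on an interval where the histogram is flat, chosen by
cross-validation. Their method covers U-shaped histograms, and it relies on the
\emph{shape} of the histogram to decide which height can be trusted. For
independent p-values, rates are given by Nguyen and Matias \cite{NM}. Gao and
Roquain \cite{GR} combine a data-driven interval with finite-sample FDR control
and asymptotically optimal power, for independent or conformal p-values.

Dependence is the main obstacle to using these methods. Correlation deforms the
histogram of the null statistics, and the deformation may be taken for signal
(Efron \cite{Efr}). Plug-in procedures can then exceed their level by a wide
margin, even under positive correlation, where $\BH(\alpha)$ is valid
(\cite{BKY,BR}). Existing remedies assume weak dependence (\cite{STS}), use
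information on the covariance (\cite{FHG,FL}), or accept a loss of power that
persists when the data happen to be independent (\cite{BY,BR}). Gaussianity
does not make the difficulty disappear. Dobriban \cite{Dob} and Lei \cite{Lei}
showed that $\BH(\alpha)$ itself can exceed $\alpha$ for correlated Gaussian
statistics. Wei \cite{Wei} showed that a smaller level, independent of $m$,
restores control.

One would like a single procedure that is valid for all correlation matrices
and loses nothing to the oracle under independence. Such a procedure has to
tell correlation from signal by looking at one vector of statistics.
Schwartzman \cite{Sch} and Sun and Stephens \cite{SuS} argued from Hermite
expansions that the two often have different effects on the histogram. Azriel
and Schwartzman \cite{AS} described the empirical distribution of correlated
null statistics. We know of no earlier result that separates correlation from
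signal when both the means and the correlations are arbitrary.

We show that the answer depends on the tails of the effects. Let $\cP_\beta$ be
the set of effect distributions $H$ with $\int e^{|x|^\beta}dH(x)<\infty$. For
one-sided tests of point nulls with unit-variance Gaussian statistics, and for
any $\alpha\in(0,1)$, consider two requirements:
\begin{enumerate}
\item[(a)] the FDR is at most $\alpha$ for all means and all correlation
matrices;
\item[(b)] under independence, with effects drawn from any $H\in\cP_\beta$
whose identifiable null proportion exceeds $\alpha$, the procedure and the
oracle differ on $o_P(m)$ hypotheses.
\end{enumerate}
\emph{These requirements are compatible if and only if $\beta>2$} (Theorems
\ref{thm:mtp} and \ref{thm:neg}). The positive half also holds for two-sided
tests. Note that the tail condition appears only in (b). The main step is
Theorem \ref{thm:fit}, a dimension-free inequality by which a good fit of the
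histogram implies weak correlation of the nulls. The negative half rests on a
model in which almost all hypotheses are null, whereas with high probability
the data are distributed exactly as an independent sample with no null at all.

Section 1 presents the model, the goodness-of-fit check and the estimator of
$\pi_0$. Section 2 proves the inequality, then studies the estimator and the
plug-in MTP. Section 3 shows that the tail exponent is sharp and discusses the
limits of the results. One technical proof is in the Appendix.

\section{Estimation of the proportion of true nulls under correlation}
\subsection{Gaussian model}
We observe
$$Z=\theta+X,\qquad \theta\in\R^m,\qquad X\sim\mathcal N(0,\Sigma),$$
where $\Sigma$ is an unknown correlation matrix, possibly singular. The true
nulls are $\cH_0=\{j:\theta_j=0\}$, and $\pi_0=|\cH_0|/m$. Let $\phi$ and
$\overline\Phi$ be the standard normal density and tail function. The p-values
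are either one-sided, $P_j=\overline\Phi(Z_j)$, or two-sided,
$P_j=2\overline\Phi(|Z_j|)$. As in the U-shape case of \cite{CR}, negative
means are allowed and count as non-null. We write $\wnu$ and $\wG$ for the
empirical measures of the $Z_j$ and of the $P_j$, and we identify a measure on
$[0,1]$ with its distribution function. For $J\subset\{1,\dots,m\}$, set
$$\rho_J=\Big(\frac1{m^2}\sum_{j,k\in J}\Sigma_{jk}^2\Big)^{1/2},\qquad
\rho_0=\rho_{\cH_0}.$$

Power is assessed in the usual mixture model, under the assumption
\begin{quote}
$(\mathbf W_H)$\quad the $\theta_j$ are i.i.d.\ with law $H$, they are
independent of $X$, and $\rho_{\{1,\dots,m\}}=O(m^{-c})$ for some $c>0$.
\end{quote}
Independence corresponds to $c=1/2$. The p-values then have a common law $G$.
Its density $g$ is given, in the one-sided and two-sided cases, by
\begin{equation}\label{eq:g}
g(\overline\Phi(z))=\int e^{xz-x^2/2}dH(x),\qquad
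g(2\overline\Phi(z))=\int\cosh(xz)\,e^{-x^2/2}dH(x).
\end{equation}
The \emph{identifiable proportion} of nulls is $\bpi_0=\inf g$, the largest
weight of a uniform component in $g$ (\cite{GW}). For one-sided tests with $H$
supported on $[0,\infty)$, letting $z\to-\infty$ in (\ref{eq:g}) shows that
$\bpi_0$ is the true proportion $H(\{0\})$.

\subsection{A goodness-of-fit check}
\begin{defn}
For $K\ge3$ and $M\ge1$, let $\cC(K,M)$ be the event that some positive measure
$H$ on $[-M,M]$, of mass at most one, satisfies
$$|\wnu(I)-(H*\phi)(I)|\le e^{-K^2}\qquad\text{for every interval }
I\subset[-K,K].$$
\end{defn}
\noindent With $H$ proportional to $\delta_0$, this says that the histogram of
the p-values is flat on a wide window. This is the empirical form of assumption
$(\mathbf A')$ in \cite{CR}. A general $H$ lets alternatives enter the window.
Nothing is required outside the window.

\subsection{Estimation procedure}\label{sec:proc}
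Let $C_0$ be the absolute constant of Theorem \ref{thm:fit} below, and set
$$K=3\vee(\log m)^{1/4},\qquad M=1\vee\frac K{\log^3K},\qquad
\tau=\Big[16\,C_0\Big(\frac{M\log^2K}{K}\Big)^{1/9}\Big]^{1/7}.$$
Thus $\tau$ tends to zero as a negative power of $\log\log m$.

\medskip\noindent\textbf{Procedure:}
\begin{enumerate}
\item Check whether $\cC=\cC(K,M)$ holds.
\item If it does not, set $\wpi_0=1$.
\item If it does, set
$\displaystyle\wpi_0=1\wedge\inf_I\frac{\wG(I)+\tau^2}{|I|}$, where $I$ ranges
over the intervals of $[0,1]$ of positive length.
\end{enumerate}
Step 3 is a penalized minimum of the interval estimators of \cite{CR}, close to
the estimator of \cite{GR}. The protection against correlation comes from
Step 1.

\section{Finite-sample and asymptotic results}
\subsection{A good fit implies weak correlation}
In this subsection $m$, $\theta$, $\Sigma$, $K$ and $M$ are arbitrary. Write
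$X_j=\langle a_j,W\rangle$, where the $a_j$ are unit vectors and $W$ is
standard normal in $\R^m$. Set $J=\{j:|\theta_j|\le K/2\}$, $S=K/1000$, and
$$F(s,W)=\frac1m\sum_{j\in J}
\exp\Big(s(\theta_j+\langle a_j,W\rangle)-\frac{s^2}2\Big),\qquad
s\in\mathbb C.$$
We show first that a good fit bounds $F$. We then extend this bound from a set
of small probability to almost the whole space. Finally, we read the
correlations from the second moment of $F$. Define the open set
$$E=\Big\{W:\ \max_{|s|\le S}|F(s,W)|<e^{2MS}\Big\}.$$

\begin{lem}\label{lem:fit}
If $K$ exceeds an absolute constant and $1\le M\le K/8$, then
$$\P(E)\ge\P(\cC(K,M))-2e^{-K^2/100}.$$
\end{lem}
\begin{proof}
Set $Y=m^{-1}\sum_je^{SK/2+S|X_j|}\ind\{|X_j|>K/4\}$. We have
$\P(|X_j|>x)\le e^{-x^2/2}$ and $\E e^{2S|X_j|}\le2e^{2S^2}$, so the
Cauchy--Schwarz inequality gives $\E Y\le\sqrt2\,e^{SK/2+S^2-K^2/64}$. Hence
$Y\le e^{-K^2/300}$ with probability at least $1-2e^{-K^2/100}$. Suppose that
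this holds, that $\cC(K,M)$ holds with the measure $H$, and that $|s|\le S$.

If $|X_j|\le K/4$, the indicators of $\{j\in J\}$ and $\{|Z_j|\le K/4\}$ can
differ only when $K/4<|Z_j|\le K$. Moreover
$\wnu(K/4<|z|\le K)\le2e^{-K^2}+e^{-K^2/128}$. Therefore
$$\Big|e^{s^2/2}F(s,W)-\int_{|z|\le K/4}e^{sz}d\wnu\Big|\le
Y+e^{SK}\big(2e^{-K^2}+e^{-K^2/128}\big).$$
Integration by parts and the Cauchy--Schwarz inequality give, respectively,
\begin{align*}
\Big|\int_{|z|\le K/4}e^{sz}d(\wnu-H*\phi)\Big|&\le(1+SK/2)\,e^{SK/4-K^2},\\
\int_{|z|>K/4}e^{S|z|}d(H*\phi)&\le\sqrt2\,e^{SM+S^2-K^2/256}.
\end{align*}
All three bounds are $O(e^{-K^2/300})$. Since
$\int e^{sz}d(H*\phi)=e^{s^2/2}\int e^{sx}dH(x)$, we get
$|F(s,W)|\le e^{MS}+O(e^{S^2/2-K^2/300})<e^{2MS}$.
\end{proof}

The next step uses three classical results.
\begin{itemize}
\item \emph{Localization} (Lov\'asz and Simonovits \cite{LS}). Let $f_1,f_2$ be
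lower semicontinuous integrable functions on $\R^m$ with positive integrals.
There are $a,b\in\R^m$ and an affine $\ell:[0,1]\to[0,\infty)$ such that
$\int_0^1\ell(x)^{m-1}f_i((1-x)a+xb)\,dx>0$ for $i=1,2$.
\item \emph{Remez and Bernstein inequalities} (\cite{BE}). Let $P$ be a
polynomial of degree at most $n$, and let $A$ be a subset of positive measure
of an interval $I$. Then $\sup_I|P|\le(4|I|/|A|)^n\sup_A|P|$. Moreover
$|P|\le5^n\sup_I|P|$ on the complex disc of radius $|I|$ centred at the
midpoint of $I$.
\item \emph{Two-constants theorem} (\cite{Ran}). Let $\psi$ be holomorphic near
a closed half-disc of radius $r$. Suppose $|\psi|\le A$ on the diameter and
$|\psi|\le Ae^\lambda$ on the arc, with $\lambda\ge0$. At the point of the
symmetry axis at distance $x\le r$ from the centre, the arc has harmonic
measure $\frac4\pi\arctan\frac xr$. Hence, at this point,
\begin{equation}\label{eq:two}
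|\psi|\le A\exp\big(4\lambda x/(\pi r)\big).
\end{equation}
\end{itemize}
The combination of localization with a Remez inequality is borrowed from
\cite{CW,NSV}. The additional ingredient here is that the terms of $F$ are
positive for real $s$.

\begin{prop}\label{prop:key}
Let $0<\eta\le1/2$, $u=\log(2/\eta)$ and $r=\eta S/(160u)$. If $\P(E)>\eta$,
then for every $t$ with $2\vee\sqrt u\le t\le r/2$,
$$\E|F(it,W)|^2\le10\exp\Big(4MS+\frac{160\,t^3\log t}{r}\Big).$$
\end{prop}
\begin{proof}
Set $A=e^{2MS}$ and $E'=\{W:|F(it,W)|>3A\exp(80\,t^3\log t/r)\}$. This set is
open and disjoint from $E$. Since $|F(it,W)|^2\le e^{t^2}$ everywhere, it is
enough to prove $\P(E')\le e^{-t^2}$. Suppose the contrary.
\begin{enumerate}
\item \emph{Reduction to a line.} Apply localization to $\ind_E-\eta$ and
$\ind_{E'}-e^{-t^2}$, each multiplied by the Gaussian density. The resulting
segment is not a point, because $E$ and $E'$ are disjoint. Parametrize its line
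by arc length $x$. We obtain a probability density $p$ on the segment such that
$-\log p(x)-x^2/2$ is convex, $p(E)>\eta$ and $p(E')>e^{-t^2}$.

Let $x_*$ be the mode of $p$ and $\sigma=1/p(x_*)$. For $x\ge x_*$ and $y>0$,
strong convexity gives $p(x+y)\le p(x)e^{-y^2/2}$. Also, the hazard rate of a
log-concave density is nondecreasing, and it is at least $1/\sigma$ at $x_*$.
The same arguments apply to the left of $x_*$. Hence, for all $v>0$,
$$p\big(|x-x_*|>\sigma v\wedge\sqrt{2v}\,\big)\le e^{-v}.$$
Taking $v=u$, the set $E_0=E\cap\{|x-x_*|\le\sigma u\wedge\sqrt{2u}\}$ has
Lebesgue measure at least $\sigma\eta/2$. Taking $v=t^2$, there is $x_1\in E'$
with $|x_1-x_*|\le\sigma t^2\wedge\sqrt2\,t$. Fix $x_0\in E_0$ and set
$w_1=x_1-x_0$. As $u\le t^2$,
\begin{equation}\label{eq:w1}
|w_1|\le2\sigma t^2\wedge3t.
\end{equation}

\item \emph{A bound on a bidisc.} At the point $x_0+w$ of the line, $F$ equals
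$$f(s,w)=\frac1m\sum_{j\in J}e^{sz_j-s^2/2}e^{swb_j}=\sum_{n\ge0}c_n(w)s^n,$$
for some $z_j\in\R$ and $b_j\in[-1,1]$. Each $c_n$ is a polynomial of degree at
most $n$. By Cauchy's inequality, $|c_n(w)|\le AS^{-n}$ when $x_0+w\in E_0$.
Apply the Remez and Bernstein inequalities on $[x_*-\sigma u,x_*+\sigma u]$,
noting that $u\ge1$. They give $|c_n(w)|\le A\,(80u/(\eta S))^n$ for all
complex $w$ with $|w|\le\sigma$. Thus
\begin{equation}\label{eq:bidisc}
|f(s,w)|\le2A\qquad\text{for }|s|\le r,\ |w|\le\sigma.
\end{equation}

\item \emph{Extension to $x_1$.} Set $y=tw_1$, $N=\lceil30t^2\rceil$ and
$$\psi(s)=\frac1m\sum_{j\in J}e^{sz_j-s^2/2}\sum_{l<N}\frac{(iyb_j)^l}{l!}.$$
By (\ref{eq:w1}), the inner sum differs from $e^{iyb_j}$ by at most
$(3t^2)^N/N!\le e^{-30t^2}$. It follows that $|\psi(it)-f(it,w_1)|\le1$. It
also follows, by positivity, that
$$|\psi(s)|\le2f(s,0)\le2A\qquad\text{for }s\in[-r,r].$$
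Let $f_l(s)$ be the coefficient of $w^l$ in $f(s,w)$, so that
$\psi(s)=\sum_{l<N}f_l(s)(iy/s)^l$. For $|s|=r$, (\ref{eq:bidisc}) gives
$|f_l(s)|\le2A\sigma^{-l}$, and (\ref{eq:w1}) gives
$|y|/(\sigma r)\le2t^3/r\le t^2$. Hence $|\psi|\le2At^{2N}$ on this circle. By
(\ref{eq:two}) in the upper half-disc, and since $N\le31t^2$,
$$|f(it,w_1)|\le1+2A\exp\Big(\frac{8Nt\log t}{\pi r}\Big)\le
3A\exp\Big(\frac{80\,t^3\log t}r\Big).$$
\end{enumerate}
This contradicts $x_1\in E'$.
\end{proof}

\begin{lem}\label{lem:d2}
For real $t$, set
$d_n(t)=m^{-2}\sum_{j,k\in J}e^{it(\theta_j-\theta_k)}\Sigma_{jk}^n$. If
$\epsilon t^2\ge1$ and $\E|F(it,W)|^2\le e^{\epsilon t^2}$, then
$d_2(t)\le8\epsilon^2$.
\end{lem}
\begin{proof}
Entrywise powers of $\Sigma$ are positive semidefinite, so $0\le d_n(t)\le1$.
Consider
$$\Gamma(\zeta)=\frac1{m^2}\sum_{j,k\in J}
e^{it(\theta_j-\theta_k)+\zeta\Sigma_{jk}}=\sum_{n\ge0}d_n(t)\frac{\zeta^n}{n!}.$$
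A direct computation gives $\Gamma(t^2)=\E|F(it,W)|^2$. As the coefficients are
nonnegative, $|\Gamma|\le e^{\epsilon t^2}$ for $|\zeta|\le t^2$. On the
imaginary axis, $|\Gamma|\le1$. Applying (\ref{eq:two}) in the right half-disc,
we get $d_2(t)/(2\epsilon^2)\le\Gamma(1/\epsilon)\le e^{4/\pi}\le4$.
\end{proof}

\begin{thm}\label{thm:fit}
There is an absolute constant $C_0$ such that, for all $m$, all
$\theta\in\R^m$, all correlation matrices $\Sigma$, all $K\ge3$ and all
$M\ge1$,
$$\min\big\{\P(\cC(K,M)),\ \rho_0\big\}\le
C_0\Big(\frac{M\log^2K}{K}\Big)^{1/9}.$$
\end{thm}
\begin{proof}
Set $\eta=(M\log^2K/K)^{1/9}$. We may assume that $\eta$ is smaller than any
given absolute constant. Then $K$ is large, $M\le K/8$ and
$\eta\ge K^{-1/9}\ge2e^{-K^2/100}$. Suppose $\P(\cC(K,M))>2\eta$. By Lemma
\ref{lem:fit}, $\P(E)>\eta$.

Take $u$ and $r$ as in Proposition \ref{prop:key}, and set $t_0=\sqrt{MS}$ and
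$t_1=t_0/\eta^2$. Then $t_0\ge2\vee\sqrt u$, and $t_1/r=C\eta^{3/2}u/\log K$
for an absolute constant $C$. For small $\eta$, this implies $t_1\le r/2\le K$
and $160\,t_1\log t_1/r\le\eta$. By Proposition \ref{prop:key}, Lemma
\ref{lem:d2} applies to every $t\in[t_0,t_1]$ with
$\epsilon=5t_0^2/t^2+\eta$. Hence
$$d_2(t)\le400\,t_0^4/t^4+16\eta^2\qquad\text{on }[t_0,t_1].$$
The triangular density on $[-t_1,t_1]$ has a nonnegative characteristic
function, equal to $1$ at $0$. When we integrate $d_2$ against it, every pair
$(j,k)$ therefore gives a nonnegative term, and a pair of nulls gives
$\Sigma_{jk}^2/m^2$. Since $\cH_0\subset J$, and $d_2$ is even and at most $1$,
$$\rho_0^2\le\frac2{t_1}\int_0^{t_1}d_2(t)\,dt\le
\frac{2t_0}{t_1}\Big(1+\frac{400}3\Big)+32\eta^2\le(18\eta)^2.\qedhere$$
\end{proof}
\noindent\textit{Remark:} The theorem concerns the nulls, and it cannot be
extended to all the statistics. Let the $\theta_j$ be i.i.d.\
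$\mathcal N(0,a^2)$ and let all correlations equal $a^2$. Given the common
factor $W=w$, the $Z_j$ are i.i.d.\ $\mathcal N(aw,1)$, which is a perfect fit.

\subsection{Validity and consistency of $\wpi_0$}
From now on, $K$, $M$ and $\tau$ are those of Section \ref{sec:proc}. The
following lemma is standard (see \cite{AS} for related bounds).
\begin{lem}\label{lem:gc}
Let $J\subset\{1,\dots,m\}$. Suppose that the $\theta_j$, $j\in J$, are i.i.d.\
and independent of $X$; for instance, they are all zero. Let $G$ be the common
law of the $P_j$, $j\in J$. For every $d>0$,
$$\P\Big(\sup_I\Big|\frac{\sharp\{j\in J:P_j\in I\}}m-\frac{|J|}mG(I)\Big|>d
\Big)\le\frac{16\rho_J}{d^3},$$
where $I$ ranges over intervals. The same holds for the $Z_j$.
\end{lem}
\begin{proof}
By Gebelein's inequality \cite{Geb}, the correlation between a function of
$X_j$ and a function of $X_k$ is at most $|\Sigma_{jk}|$ in absolute value. The
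normalized count of a fixed interval thus has variance at most
$(4m^2)^{-1}\sum_{j,k\in J}|\Sigma_{jk}|\le\rho_J/4$. Set
$n=\lceil4/d\rceil$. Apply Chebyshev's inequality, with deviation $d/4$, at the
$n-1$ quantiles of $G$ of orders $k/n$. Outside an event of probability at most
$16\rho_J/d^3$, monotonicity bounds the deviation by $d/2$ on all half-lines,
hence by $d$ on all intervals.
\end{proof}

Let $\mathcal U$ be the event that
$|m^{-1}\sharp\{j\in\cH_0:P_j\in I\}-\pi_0|I|\,|\le\tau^2$ for all intervals
$I\subset[0,1]$. On $\mathcal U$ we have $\wpi_0\ge\pi_0$. Theorem
\ref{thm:fit} says that $\P(\cC)$ or $\rho_0$ is at most $\tau^7/16$. With
Lemma \ref{lem:gc}, we deduce that for every $(\theta,\Sigma)$,
\begin{equation}\label{eq:dich}
\P(\cC)\le\tau\qquad\text{or}\qquad\P(\mathcal U^c)\le\tau.
\end{equation}

\begin{thm}\label{thm:pi}
For one-sided or two-sided p-values:
\begin{enumerate}
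\item[(i)] $\P(\wpi_0<\pi_0)\le\tau$ for all $m$, $\theta$ and $\Sigma$;
\item[(ii)] if $(\mathbf W_H)$ holds with $H\in\cP_\beta$ for some $\beta>2$,
then $\P(\cC)\to1$ and $\wpi_0\to\bpi_0$ in probability.
\end{enumerate}
\end{thm}
\begin{proof}
(i) The event $\{\wpi_0<\pi_0\}$ is contained in $\cC\cap\mathcal U^c$, so
(\ref{eq:dich}) applies.

(ii) Since $\beta>2$, we have $M^\beta/K^2\to\infty$. Thus
$H(|x|>M)=O(e^{-M^\beta})$ is eventually below $e^{-K^2}/2$. Since
$e^{3K^2}=m^{o(1)}$, Lemma \ref{lem:gc} gives
$\sup_I|\wnu(I)-(H*\phi)(I)|\le e^{-K^2}/2$ with probability tending to one.
Then $\cC$ holds, with the restriction of $H$ to $[-M,M]$. Similarly,
$\sup_I|\wG(I)-G(I)|\le\tau^2$ with probability tending to one. On these
events, every interval $I$ satisfies
$$\bpi_0\le\wpi_0\le\frac{G(I)+2\tau^2}{|I|}.$$
As $g$ is continuous on $(0,1)$, a fixed $I$ can be chosen with $G(I)/|I|$
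arbitrarily close to $\bpi_0$.
\end{proof}

\subsection{FDR control and asymptotic optimality of the plug-in MTP}
Recall that $\BH(q)$ rejects the p-values not exceeding $q\widehat k/m$, where
$\widehat k=\max\{k\ge0:P_{(k)}\le qk/m\}$ and $P_{(0)}=0$. It makes exactly
$\widehat k$ rejections. Set $\gamma_m=\sum_{k\le m}1/k$. By Benjamini and
Yekutieli \cite{BY}, $\BH(q/\gamma_m)$ has FDR at most $q$ under any
dependence. Fix $\alpha\in(0,1)$, and set $\alpha'=\alpha-3\tau$ and
$q_0=\alpha'/\gamma_m$.

\begin{defn}[Checked plug-in MTP]
If $\alpha'\le0$, apply $\BH(\alpha/\gamma_m)$. Otherwise, set
$\wq=\alpha'/\wpi_0$ if $\cC$ holds and $\wq=q_0$ if it does not. Apply
$\BH(\wq)$ if it makes at least $\tau m$ rejections, and $\BH(\tau/\gamma_m)$
if it does not.
\end{defn}

Suppose that $(\mathbf W_H)$ holds with $\bpi_0>\alpha$. We say that a sequence
of procedures \emph{matches the oracle} if its rejection set differs from that
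of $\BH(\alpha/\bpi_0)$ by $o_P(m)$ hypotheses. The next lemma describes the
oracle. It is a variant of Theorem 2.2(i) in \cite{CR}.

\begin{lem}\label{lem:thr}
Assume $(\mathbf W_H)$ and let $0<q<1$. There is $T\in[0,1)$ such that
$G(t)>t/q$ on $(0,T)$ and $G(t)<t/q$ on $(T,1]$. If $\wq\to q$ in probability,
the threshold of $\BH(\wq)$ tends to $T$ in probability.
\end{lem}
\begin{proof}
If $H=\delta_0$, take $T=0$. Otherwise, (\ref{eq:g}) shows that
$h(t)=G(t)-t/q$ is strictly concave on some $[0,c]$ and strictly convex on
$[c,1]$, with $c\in[0,1]$. We have $h(0)=0$ and $h(1)<0$. Hence $h(t')\ge0$
implies $h>0$ on $(0,t')$, and $T=\max\{t:h(t)\ge0\}$ has the stated property.
For $\wq\le1$, the threshold of $\BH(\wq)$ is $\max\{t:\wG(t)\ge t/\wq\}$. Its
convergence follows from the uniform convergence of $\wG$ in Lemma \ref{lem:gc}.
\end{proof}

\begin{thm}\label{thm:mtp}
For one-sided or two-sided p-values, the checked plug-in MTP has the following
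properties:
\begin{enumerate}
\item[(i)] $FDR\le\alpha$ for all $m$, all $\theta\in\R^m$ and all correlation
matrices $\Sigma$;
\item[(ii)] it matches the oracle whenever $(\mathbf W_H)$ holds,
$H\in\cP_\beta$ for some $\beta>2$, and $\bpi_0>\alpha$.
\end{enumerate}
\end{thm}
\noindent\textit{Remarks:} The procedure does not depend on $\beta$. The proof
uses only two facts about $q_0$: that $q_0\le\alpha'$, and that $\BH(q_0)$ has
FDR at most $\alpha'$. For one-sided tests with nonnegative correlations, one
may therefore take $q_0=\alpha'$ (\cite{BY}). For any data set, this version
misses at most $\tau m$ of the rejections of $\BH(\alpha-3\tau)$.
\begin{proof}
(i) We may assume $\alpha'>0$. We treat the two cases of (\ref{eq:dich}).

Suppose $\P(\cC)\le\tau$. The FDP is at most $\ind_{\cC}$ plus the FDPs of
$\BH(q_0)$ and of $\BH(\tau/\gamma_m)$. Hence $FDR\le\tau+\alpha'+\tau$.

Suppose $\P(\mathcal U^c)\le\tau$. On $\mathcal U$ we have
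$\pi_0\wq\le\alpha'$, whether or not $\cC$ holds. If in addition $\BH(\wq)$
makes $\widehat k\ge\tau m$ rejections, then
$$FDP\le\frac{\pi_0\wq\,\widehat k/m+\tau^2}{\widehat k/m}\le\alpha'+\tau.$$
The event $\mathcal U^c$ and the procedure $\BH(\tau/\gamma_m)$ each add at
most $\tau$ to the expectation. Hence $FDR\le\alpha'+3\tau=\alpha$.

(ii) By Theorem \ref{thm:pi}, $\wq\to\alpha/\bpi_0<1$ in probability. By Lemma
\ref{lem:thr}, the thresholds of $\BH(\wq)$ and $\BH(\alpha/\bpi_0)$ have the
same limit. As $G$ is continuous, $o_P(m)$ p-values lie between them. Finally,
for large $m$, the switch to $\BH(\tau/\gamma_m)$ changes fewer than $\tau m$
decisions.
\end{proof}

\section{Sharpness and Discussion}
\subsection{Correlated nulls that imitate independent signals}
Let $Q$ be a law on $\R\times[0,1)$. As in \cite{Lei}, we consider the
one-factor model with random design
\begin{equation}\label{eq:factor}
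Z_j=\theta_j+a_jW+\sqrt{1-a_j^2}\;\xi_j.
\end{equation}
Here the pairs $(\theta_j,a_j)$ have law $Q$, the real variables $W$ and
$\xi_j$ are standard normal, and all are independent. Given the design, this is
the model of Section 1, with correlations $a_ja_k\ge0$. Given $W$ instead, the
$Z_j$ are i.i.d.

Write $\cL u(s)=\int e^{-sx}u(x)\,dx$, and let $\phi_a$ be the density of
$\mathcal N(0,a^2)$. We need the following lemma, which is proved in the
Appendix.

\begin{lem}\label{lem:u}
Let $D>0$ and $v(x)=e^{-(x-D)^2/1000}\,\ind\{x\ge D-1\}$. There are a constant
$C$ and real functions $u_n$ of class $C^n$, $n\ge0$, such that:
\begin{enumerate}
\item[(i)] $u_n$ is supported in $[D+1,D+2\sqrt{n+1}]$, and
$\|u_n^{(l)}\|_\infty\le C^{n+1}(n+1)^{l/2}$ for $l\le n$;
\item[(ii)] $\sum_n\cL u_n(s)=e^{-s^2/4}$ for all $s\in\mathbb C$;
\item[(iii)] $|u_n*\phi_a|\le Ce^{-n/16}\,v*\phi_a$ on $\R$, for all
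$a\in[6,12]$.
\end{enumerate}
\end{lem}

\begin{prop}\label{prop:imit}
For all $\epsilon>0$ and $L>0$, there are a law $Q$ on $\R\times[0,1)$ and laws
$H_w$ on $(0,\infty)$, $|w|\le L$, such that:
\begin{enumerate}
\item[(i)] $Q(\theta=0,\ a>0)\ge1-\epsilon$;
\item[(ii)] $\sup_{|w|\le L}\int e^{x^2}dH_w(x)<\infty$;
\item[(iii)] in model (\ref{eq:factor}), given $W=w\in[-L,L]$, the $Z_j$ are
i.i.d.\ with law $H_w*\phi$.
\end{enumerate}
\end{prop}
\begin{proof}
Say that a finite measure $Q$ on $\R\times[0,\infty)$ \emph{imitates} a family
of integrable functions $(h_w)$ if
$$\int e^{-s(\theta+aw)-a^2s^2/2}\,dQ(\theta,a)=\cL h_w(s)\qquad
\text{for all }s\in i\R,\ |w|\le L.$$
Property (iii) holds if $Q$ imitates the densities of the $H_w$. Imitation is a
linear relation. It is preserved by the dilation
$(\theta,a)\mapsto(\ell\theta,\ell a)$, provided $h_w(x)$ is replaced by
$h_w(x/\ell)/\ell$. We may thus ignore the constraint $a<1$ until the end.
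\begin{enumerate}
\item \emph{Extrapolation in $a$.} Set $a_0=1/\sqrt2$. For $N\ge1$, Lagrange
interpolation at the nodes $6+6i/N$, $0\le i<N$, gives a signed measure
$\kappa_N$ on $[6,12]$ with $\int P\,d\kappa_N=P(a_0)$ whenever $\deg P<N$. Its
total variation is at most
$$\sum_{i<N}\frac{(2N)^{N-1}}{i!\,(N-1-i)!}=\frac{(4N)^{N-1}}{(N-1)!}
\le e^{3N}.$$
Set $\kappa_0=0$. Let $N_n=\lfloor n/100\rfloor$ for $n\ge n_0$, and $N_n=0$
for $n<n_0$. The measure $\kappa=\sum_ne^{-n/16}|\kappa_{N_n}|$ is finite, and
its mass tends to $0$ as $n_0\to\infty$.

\item \emph{Imitation of signed functions.} Apply Lemma \ref{lem:u} with
$D=12L+2$, and set
$$Q_1=\delta_{(0,a_0)}+\Big[C\,(v*\phi_a)(\theta)\,d\theta\,\kappa(da)
-\sum_n(u_n*\phi_a)(\theta)\,d\theta\,\kappa_{N_n}(da)\Big].$$
By part (iii) of the lemma, the bracket is a positive measure. We fix $n_0$ so
that its mass is at most $\epsilon/2$. By part (ii), and since
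$\cL\phi_a(s)=e^{a^2s^2/2}$, the measure $Q_1$ imitates
$$h_w(x)=C\int v(x-aw)\,\kappa(da)+\sum_nr_{n,w}(x),$$
where
$$r_{n,w}(x)=u_n(x-a_0w)-\int u_n(x-aw)\,\kappa_{N_n}(da).$$
To see that the series converges in $L^1$, expand $a\mapsto u_n(x-aw)$ at
$a_0$. With $N=N_n$, the Taylor polynomial of degree less than $N$ cancels, so
$$\|r_{n,w}\|_\infty\le e^{3N}\frac{(12L)^N}{N!}\,C^{n+1}(n+1)^{N/2}
=O(e^{-n}).$$
Indeed, the logarithm of the middle term is $-(n/200)\log n+O(n)$. Moreover
$r_{n,w}$ is supported in $[1,2D+2\sqrt{n+1}]$. Hence, uniformly in $|w|\le L$,
\begin{equation}\label{eq:h}
|h_w(x)|\le C'e^{-x^2/2000}\,\ind\{x\ge1\}.
\end{equation}
Taking $s=0$ shows that $\int h_w$ is the mass of $Q_1$, which is at least $1$.

\item \emph{Positivity.} By (\ref{eq:h}), there is $x_0>1$ such that
$\int_0^yh_w\ge0$ for all $y\ge x_0$ and $|w|\le L$. Let $\Lambda>\log x_0$.
Let $Q_2$ be the average of the dilations of $Q_1$ with respect to
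$d\ell/(\Lambda\ell)$ on $[e^{-\Lambda},1]$. It imitates
$$\overline h_w(x)=\frac{\ind\{x>0\}}{\Lambda x}\int_x^{xe^\Lambda}h_w(y)\,dy.$$
This function vanishes for $x<e^{-\Lambda}$ and is nonnegative on
$[x_0e^{-\Lambda},1]$. Elsewhere, its modulus is at most
$$v_0(x)=\frac{C''}{\Lambda}\Big(
\frac{\ind\{e^{-\Lambda}\le x\le x_0e^{-\Lambda}\}}x
+e^{-x^2/2000}\,\ind\{x\ge1\}\Big),$$
where $C''$ does not depend on $\Lambda$ or $w$. Fix $\Lambda$ so large that
$\int v_0\le\epsilon/2$. The positive measure
$Q_2+v_0(\theta)\,d\theta\,\delta_0(da)$ imitates the nonnegative functions
$\overline h_w+v_0$. It gives mass $1$ to $\{\theta=0,\ a>0\}$, and its total
mass is at most $1+\epsilon$.
\end{enumerate}
It remains to normalize this measure and dilate it by $1/100$. The loadings $a$
are then at most $0.12$, and the imitated densities are $O(e^{-5x^2})$ at
infinity, uniformly in $w$.
\end{proof}

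\subsection{Failure at $\beta=2$}
\begin{thm}\label{thm:neg}
Consider one-sided tests. Let $\cP_2^+$ be the set of laws in $\cP_2$ supported
on $[0,\infty)$. Below, suprema are over $\theta\in\R^m$ and over one-factor
correlation matrices with nonnegative entries.
\begin{enumerate}
\item[(i)] Suppose that an estimator $\widetilde\pi_0$ converges in probability
to $H(\{0\})$ under independence, for every $H\in\cP_2^+$. Then, for every
$\delta>0$,
$$\sup_{\theta,\Sigma}\P\big(\widetilde\pi_0<\delta,\ \pi_0>1-\delta\big)
\xrightarrow[m\to\infty]{}1.$$
\item[(ii)] Let $\alpha\in(0,1)$. Suppose that a sequence of procedures matches
the oracle under independence, for every $H\in\cP_2^+$ with $H(\{0\})>\alpha$.
Then
$$\sup_{\theta,\Sigma}FDR\xrightarrow[m\to\infty]{}1.$$
\end{enumerate}
\end{thm}
\begin{proof}
Take $Q$ and $H_w$ from Proposition \ref{prop:imit}. Each supremum is at least
the average over any random design in (\ref{eq:factor}).

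(i) Choose $\epsilon<\delta$. By the law of large numbers, $\pi_0>1-\delta$
with probability tending to one. Given $W=w\in[-L,L]$, the data follow the
independent model with effect distribution $H_w$, so $\widetilde\pi_0\to0$ in
probability. The lower limit of the supremum is thus at least $\P(|W|\le L)$,
and $L$ is arbitrary.

(ii) For $\pi\in(\alpha,1)$, use the design $\pi\delta_{(0,0)}+(1-\pi)Q$. Given
$W=w\in[-L,L]$, the data follow the independent model with effect distribution
$\pi\delta_0+(1-\pi)H_w$. In this model $\bpi_0=\pi$ and
$G(t)=\pi t+(1-\pi)G_w(t)$, where $G_w$ is the law of the p-values under $H_w$.
Since $H_w$ is supported on $(0,\infty)$, we have $G_w(t)>t$ on $(0,1)$.

Let $T_{w,\pi}$ be the threshold of Lemma \ref{lem:thr} for $q=\alpha/\pi$. The
procedure matches the oracle, so $R/m\to G(T_{w,\pi})\ge T_{w,\pi}$ in
conditional probability. Now $FDP\ge FP/m\ge R/m-(1-\pi_0)$, and
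$\E(1-\pi_0)\le\epsilon$. By Fatou's lemma,
$$\liminf_{m\to\infty}\ \sup_{\theta,\Sigma}FDR\ge
\E\big[T_{W,\pi}\,\ind\{|W|\le L\}\big]-\epsilon.$$
For fixed $w$ and $t\in(0,1)$, we have $G(t)>\pi t/\alpha$ when $\pi$ is close
to $\alpha$. Thus $T_{w,\pi}\to1$ as $\pi\downarrow\alpha$, and the lower bound
tends to $\P(|W|\le L)-\epsilon$. Both $L$ and $\epsilon$ are arbitrary.
\end{proof}
\noindent Since $\cP_2\subset\cP_\beta$ for $\beta\le2$, Theorems \ref{thm:mtp}
and \ref{thm:neg} prove the equivalence stated in the Introduction.

\subsection{Discussion}
Plug-in procedures need the null statistics to be weakly dependent. For
Gaussian statistics, this condition does not have to be assumed: it can be
checked on the histogram. Under weak dependence, the check costs no power
asymptotically if the effect distribution belongs to $\cP_\beta$ for some
$\beta>2$. No check can serve the whole of $\cP_2$, because correlated nulls can
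then reproduce the law of independent signals exactly. The imitated signals in
our example are mostly weak.

Our value of $\tau$ is too large to be useful at realistic $m$, and we have not
tried to optimize it. Some logarithmic loss is unavoidable. To see this, dilate
the law of Proposition \ref{prop:imit} by $(2\log m)^{-1/2}$. Then
$H_w([1,\infty))=O(m^{-2})$. Given $W=w\in[-L,L]$, the sample is within total
variation $O(1/m)$ of an independent sample with effects in $[0,1]$. Yet
$\rho_0$ is of order $1/\log m$.

Several questions remain open. The counterexample uses some negative means, so
the tail condition might be relaxed if FDR control is required only for
$\theta\ge0$. The converse is proved for one-sided tests only. Our notion of
optimality ignores $o(m)$ decisions, so it says nothing about sparse signals.
Finally, the proofs require point nulls and exact joint normality with known
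variances.

\section{Appendix}
\begin{proof}[Proof of Lemma \ref{lem:u}]
Write $s=\sigma+it$ and $\sigma_-=\max(-\sigma,0)$. Constants may depend on
$D$. For $n\ge1$, set $z=s/\sqrt n$ and
$$A(s)=e^{Ds-s^2/4},\qquad
B_n(s)=e^{-nz}\Big(\frac{1-e^{-z/24}}{z/24}\Big)^{3n}.$$
Then $B_n=\cL b_n$, where $b_n$ is the density of $\sqrt n$ plus a sum of $3n$
independent uniform variables on $[0,1/(24\sqrt n)]$. This density is supported
in $[\sqrt n,9\sqrt n/8]$ and is of class $C^{3n-2}$. Each differentiation
turns one uniform factor into a difference quotient, so
$\|b_n^{(k)}\|_\infty\le(48\sqrt n)^{k+1}$ for $k\le3n-2$.

On $|z|=1$, we have $\mathrm{Re}(z-z^2/4)\le3/4$ and
$|(1-e^{-z/24})/(z/24)|\ge e^{-1/24}$. Hence the function $A/B_n$, which is
holomorphic for $|z|\le1$, is bounded there by $\lambda_n=e^{D\sqrt n+7n/8}$.
Let $p_n(z)=\sum_{k<n}c_kz^k$ be its Taylor polynomial. The $c_k$ are real and
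$|c_k|\le\lambda_n$. Define
$$U_0=0,\qquad U_n(x)=\sum_{k<n}c_k\,n^{-k/2}\,b_n^{(k)}(x-D),\qquad
u_n=U_{n+1}-U_n.$$
Part (i) follows from the bounds on $c_k$ and $b_n^{(k)}$. Note that
$\cL U_n(s)=e^{-Ds}p_n(z)B_n(s)$.

For $|z|\le1$, the maximum principle gives
$|A/B_n-p_n|\le(n+1)\lambda_n|z|^n$. For $|z|>1$, we have
$|p_n|\le n\lambda_n|z|^n$ and
$$|A(s)|\le Ce^{-\sigma^2/8+t^2/4}\le Ce^{-n/8+3t^2/8}.$$
Next we use $|z|\le e^{|z|-1}$ and
$|B_n(s)|\le e^{-\sqrt n\,\sigma+\sqrt n\,\sigma_-/8}$. For all $s$, they give
\begin{align*}
\lambda_n|z|^n|B_n(s)|&\le\exp\big(D\sqrt n-n/8+\sqrt n\,(|t|+3\sigma_-)\big)\\
&\le\exp\big(D\sqrt n-3n/32+16t^2+144\sigma_-^2\big).
\end{align*}
Combining these bounds, we obtain for all $s$
\begin{equation}\label{eq:U}
|\cL U_n(s)-e^{-s^2/4}|\le C\exp\big(-n/16-D\sigma+16t^2+144\sigma_-^2\big).
\end{equation}
This also holds for $n=0$. Part (ii) follows, and $|\cL u_n(s)|$ is at most
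twice the right side of (\ref{eq:U}).

Let $a\in[6,12]$, so that $a^2/2\ge18$. Fourier inversion on the line
$\mathrm{Re}\,s=\sigma$ gives, for every real $\sigma$,
$$|u_n*\phi_a(y)|\le Ce^{-n/16}
\exp\big(\sigma(y-D)+a^2\sigma^2/2+144\sigma_-^2\big).$$
If $y\le D$, take $\sigma=(D-y)/a^2$. The last factor becomes
$e^{-(y-D)^2/(2a^2)}$. Integrating $v$ over $[D-1,D]$ shows that
$v*\phi_a(y)$ is at least a constant multiple of it. If $y>D$, take
$\sigma=-(y-D)/(a^2+288)$. The last factor is then at most $e^{-(y-D)^2/864}$.
Integrating $v$ over $[y-1,y]$ gives
$v*\phi_a(y)\ge c\,e^{-(y-D+1)^2/1000}\ge c'e^{-(y-D)^2/864}$. This proves
(iii).
\end{proof}

\end{document}
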